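# Nonlinear Shape Constraints in Deconvolution: Which Qualitative Features Admit Confidence Statements?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale method of Schmidt-Hieber, Munk and Dümbgen locates violations of a linear differential inequality by a density observed with noise, and it needs no bound on the derivatives of that density. We ask for which nonlinear inequalities $\pm f^{(m)}\le F(x,f,\dots,f^{(m-1)})$ such confidence statements exist at all. The answer is a dichotomy, decided by an explicit criterion on the growth of $F$ that depends on the sign and on the parity of $m$. If the criterion holds, the linear multiscale statistic treats all constraints of that growth simultaneously, with unchanged critical values and at the linear rates. This yields confidence rectangles for curvature. If it fails, some constraint of that growth cannot be refuted, for any sample size, on intervals where the density exceeds a fixed height, which is often zero. For odd $m$ this converse assumes a mild regularity of the growth. For instance, $-f''\le 1+f^3$ can be refuted at the same rate as convexity, whereas no test of $-f''\le 1+f^4$ has power beyond its level against any positive density.

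## 1. Introduction

Consider a sample
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
in which all $X_i$ and $\epsilon_i$ are independent. The $X_i$ have an unknown density $f$. The errors have a known density $f_\epsilon$ whose Fourier transform decays like $|s|^{-r}$. Schmidt-Hieber, Munk and Dümbgen [16] showed how to find, at a prescribed simultaneous level, intervals on which $f$ violates a linear differential or pseudo-differential inequality. Their method requires no bound on the derivatives of $f$, and a constraint of order $m$ has degree of ill-posedness $m+r$.

Both properties rest on linearity, which allows the operator to be moved onto a kernel. In their closing discussion, the authors of [16] name curvature as a constraint beyond their method and leave nonlinear constraints for future work. This raises a prior question, which does not seem to have been posed. *Which nonlinear constraints can be refuted from data at all, and does the order still determine their ill-posedness?*

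### 1.1. Example: Detecting curvature in deconvolution

Let $\kappa_f=f''/(1+f'^2)^{3/2}$. Suppose we want to show that $\kappa_f$ exceeds a number $c>0$ somewhere on a short interval. The hypothesis to be refuted is
$$f''\le c\,(1+f'^2)^{3/2}.$$
Local averages of the left side can be estimated without bias. Local averages of the right side have no useful upper confidence bound, because a small and rapid oscillation makes them arbitrarily large while hardly changing the law of the data. Inserting an estimate of $f'$ therefore looks unjustified.

However, the insertion only has to be correct when the hypothesis is true, and the hypothesis excludes such oscillations. Under it, $f'$ needs a definite time to rise from one level to another. Hence $f'(x)$ is trapped, up to a small error, between its averages just to the left and just to the right of $x$. These averages can be estimated more accurately than those of $f''$. For Laplace errors, a fixed excess of curvature is found in this way on intervals of length of order $(\log n/n)^{1/9}$, as is a violation of concavity.

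The argument does not extend to every smooth constraint. Under $-f''\le 1+f^4$, a density may have spikes of height $A$ and width of order $A^{-3/2}$. Their mass vanishes as $A\to\infty$, and across a spike the density can pass to a different level. Any positive density can then be imitated by a staircase whose steps are joined by spikes too small to be seen.

### 1.2. Nonlinear constraints and their growth

Fix $m\ge1$ and write $Jf=(f,f',\dots,f^{(m-1)})$. For a density, $Jf$ takes values in $\mathbb U=[0,\infty)\times\mathbb R^{m-1}$. Given a sign $\sigma\in\{-1,1\}$, a continuous $F:\mathbb R\times\mathbb U\to\mathbb R$ and a compact interval $I$, we study the hypothesis
$$H(\sigma,F,I):\qquad \sigma f^{(m)}(x)\le F(x,Jf(x))\quad\text{for all }x\in I.\tag{2}$$
The model is the set $\mathcal D$ of all probability densities in $C^m(\mathbb R)$.

We group the functions $F$ by a monotone upper bound $\Psi$ and give a criterion for $(\sigma,\Psi)$ to be *admissible*. In the admissible case, one multiscale procedure tests all the hypotheses (2) with $F\le\Psi$, and the ill-posedness is $m+r$ (Theorem 2 and Proposition 1). Otherwise the constraint with $F=\Psi$ cannot be refuted where the density is large enough (Theorem 3). Consequently, within the range of Theorem 3, a growth class on which linearization fails cannot be handled by any other method.

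### 1.3. Relation to earlier work

Multiscale tests of qualitative hypotheses go back to Dümbgen and Spokoiny [5] and, for densities, to Dümbgen and Walther [6]. Baraud, Huet and Laurent [2] test linear differential inequalities in regression. The method of [16] was extended to several dimensions by Eckle, Bissantz and Dette [7] and to general inverse problems by Proksch, Werner and Munk [15]. These procedures all test linear functionals.

Komarova and Hidalgo [13] treat several nonlinear restrictions through spline approximation of a smooth regression function. Köhne and Mies [12] test general local hypotheses by minimizing a multiscale statistic over the null class. Such a test keeps its level, but its power depends on whether the null class comes close to the truth in a weak norm. That is the issue studied here.

The link between one-sided inference and weak closedness is due to Donoho [4], and deducing untestability from a dense null hypothesis goes back to Bahadur and Savage [1]. Building approximate solutions from rapid oscillations is the idea of convex integration (Gromov [9]).

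Bounding derivatives by integrals of reciprocal growth goes back to Nagumo [14]. Kiguradze [10, 11] developed a priori estimates for differential inequalities of second and higher order. Our Lemma B.3 belongs to this tradition, and the exponents $m/k$ below are the familiar ones for bounded solutions. In the statistical problem, however, neither a supremum bound nor boundary values are available. Only non-negativity and local averages are known, and this is the source of the dependence on sign and parity.

Section 2 contains the criterion and a deterministic estimate. The test is constructed in Section 3 and turned into confidence rectangles in Section 4. Section 5 shows that the criterion and the rates are sharp. Longer proofs are in the appendices.

*Notation:* We write $\mathcal F(f)(s)=\int e^{-isx}f(x)\,dx$ and $\langle s\rangle=(1+s^2)^{1/2}$. The $L^2$-Sobolev space of order $q$ is $H^q$. The length of an interval $I$ is $|I|$, the maximum norm of a vector $u$ is $|u|$, and $\operatorname{osc}V=\max V-\min V$.

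## 2. A general a priori estimate

An *envelope* is a continuous function $\Psi:[0,\infty)^m\to(0,\infty)$ that is nondecreasing in each argument. For $u=(u_0,\dots,u_{m-1})\in\mathbb U$ we abbreviate $\Psi(|u_0|,\dots,|u_{m-1}|)$ by $\Psi(u)$. Define
$$S(\rho)=\rho\int_0^{\rho^m}\frac{dw}{\Psi(\rho,\rho^2,\dots,\rho^{m-1},w)}$$
and, for $m\ge2$ and $M\ge0$,
$$R_M(\rho)=\rho\int_0^{\rho^{m-1}}\frac{dw}{\Psi(M,\rho,\dots,\rho^{m-2},w)},\qquad L_M(\rho)=\frac{\rho^m}{\Psi(M,\rho,\dots,\rho^{m-1})}.$$
Consider the following conditions as $\rho\to\infty$.

- **(S)** $\liminf S(\rho)>0$.
- **(R)** $R_M(\rho)\to\infty$ for every $M$.
- **(L)** $L_M(\rho)\to\infty$ for every $M$.

Condition (S) will exclude spikes of small mass, (R) rapid ripples of bounded height, and (L) the launch of a spike from a bounded level. Since $R_M\ge L_M$, condition (L) implies (R).

**Definition.** The pair $(\sigma,\Psi)$ is *admissible* if

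- $m$ is even, $\sigma=-1$, and (S) holds; or
- $m$ is even, $\sigma=1$, and (R) holds; or
- $m$ is odd, and (S) or (L) holds.

Multiplying $\Psi$ by a positive constant does not affect admissibility. To see why there are three cases, consider the functions $x_+^{m-1}$ and $(-x)_+^{m-1}$, which describe an abrupt start and an abrupt end of a spike. In the first case both satisfy $\sigma f^{(m)}\le0$ in the sense of distributions. In the second case neither does, and in the third exactly one does.

**Example 1.** For $\Psi=1+u_k^p$ with $p>0$, that is, for the constraint $\sigma f^{(m)}\le1+|f^{(k)}|^p$, the admissible exponents are as follows.

| | $k=0<m-1$ | $1\le k\le m-2$ | $k=m-1$ |
|---|---|---|---|
| $m$ even and $\sigma=-1$ | $p\le m+1$ | $p\le (m+1)/(k+1)$ | all $p$ |
| all other cases | all $p$ | $p<m/k$ | all $p$ |

**Example 2.** An envelope that depends only on $u_{m-1}$ is admissible for both signs. This covers every first-order constraint and the curvature bounds $\kappa_f\le c$ and $\kappa_f\ge c$. It also covers monotonicity of the curvature, since $\kappa_f'$ has the sign of $f'''-3f'f''^2/(1+f'^2)$. For $m=2$ and $\sigma=1$, every envelope is admissible.

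**Example 3.** Terms can interact. For $m=2$ and $\sigma=-1$, both $1+u_0^2$ and $1+u_1^4$ are admissible. The envelope $1+u_0^2+u_1^4$ is not, because $S(\rho)=O(\rho^{-1/2})$.

Let $I_j$ be a sequence of compact intervals. Sets $E_j\subset I_j$ are *asymptotically dense* if the longest subinterval of $I_j$ that misses $E_j$ has length $o(|I_j|)$. Points $x_j\in I_j$ form an *interior sequence* if, for some $c>0$, their distance from the endpoints is at least $c|I_j|$.

**Theorem 1.** *Let $(\sigma,\Psi)$ be admissible and $|I_j|\to0$. Let $f_j\in C^m(I_j)$ be non-negative and satisfy $\sigma f_j^{(m)}\le\Psi(Jf_j)$. Suppose that, for some constant $K$,*

*(i) $\int_{I_j}f_j\le K|I_j|$;*

*(ii) the sets $\{|f_j^{(k)}|\le K\}$ are asymptotically dense, for each $k=0,\dots,m-1$.*

*Then $Jf_j(x_j)$ is bounded along every interior sequence.*

Condition (ii) is the kind of information that linear confidence statements provide: each derivative is moderate somewhere in every small interval. The theorem says that, under the constraint, all of them are moderate everywhere away from the endpoints.

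## 3. Testing nonlinear shape constraints in deconvolution

**Assumption 1.** The density $f_\epsilon$ is bounded, and $|\mathcal F(f_\epsilon)(s)|\ge C_l\langle s\rangle^{-r}$ for some $C_l,r>0$. The kernel $\phi\in H^{m+r+1}$ is a probability density supported in $[0,1]$. The index set $B_n\subset[0,1]\times[l_n,1]$ has at most $n^2$ elements, and $nl_n/\log^2n\to\infty$.

Put $\phi_{t,h}=h^{-1}\phi((\cdot-t)/h)$. For $0\le k\le m$, the average $\bar f_k(t,h)=\int\phi_{t,h}f^{(k)}$ has the unbiased estimator
$$\hat f_k(t,h)=\frac1n\sum_{i=1}^nv_{k,h}(Y_i-t),\qquad v_{k,h}(y)=\frac1{2\pi}\int e^{isy}\,\frac{(-is)^k\mathcal F(\phi)(hs)}{\mathcal F(f_\epsilon)(-s)}\,ds.$$
Let $\delta_{t,h}\ge0$ be critical values, possibly data dependent, and let
$$\mathcal A_n=\big\{|\hat f_m(t,h)-\bar f_m(t,h)|\le\delta_{t,h}\ \text{for all }(t,h)\in B_n\big\}.$$
This is the confidence event of [16] for the linear operator $D^m$, with $\delta_{t,h}=d_{t,h}/(h\sqrt n)$ in their notation. Our results hold for any calibration. By Lemma B.6, the crude choice
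$$\delta_{t,h}=C\sqrt{\log n/n}\;h^{-m-r-1/2}\tag{3}$$
with $C$ large gives $\mathbb P_f(\mathcal A_n)\to1$ uniformly over $\mathcal D$.

The lower derivatives are estimated on a slightly finer scale. For $(t,h)\in B_n$ set
$$\ell=\frac h{\log^2n},\qquad e_h=\frac{\log n}{\sqrt n}\,\ell^{1/2-m-r},\qquad \eta_h=e_h+\frac h{\log n},$$
and let $I_{t,h}=[t-h/\log n,\ t+h+h/\log n]$. For $x\in[t,t+h]$, let $\hat U(x)$ be the set of $u\in\mathbb U$ such that, for every $k<m$, the coordinate $u_k$ lies within $\eta_h$ of the segment between $\hat f_k(x-\ell,\ell)$ and $\hat f_k(x,\ell)$.

Given a number $K_n\ge1$, we **reject** $H(\sigma,F,I_{t,h})$ if none of the boxes $\hat U(x)$ is empty and the following two conditions hold:
$$|\hat f_k(z,\ell)|+e_h\le K_n\quad\text{whenever }k<m\text{ and }[z,z+\ell]\subset I_{t,h},\tag{4}$$
$$\sigma\hat f_m(t,h)-\delta_{t,h}>\int\phi_{t,h}(x)\max_{u\in\hat U(x)}F(x,u)\,dx.\tag{5}$$

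**Theorem 2.** *Work in model (1) under Assumption 1, and let $(\sigma,\Psi)$ be admissible. Let $K_n\to\infty$ sufficiently slowly, depending only on $m,\sigma,\Psi$. There are events $\mathcal E_n$ with $\inf_{f\in\mathcal D}\mathbb P_f(\mathcal E_n)\to1$ such that the following holds on $\mathcal A_n\cap\mathcal E_n$, simultaneously for all $(t,h)\in B_n$ and all continuous $F$ with $F(x,u)\le K_n\Psi(u)$.*

*(i) No true hypothesis $H(\sigma,F,I_{t,h})$ is rejected. This holds for all $f\in\mathcal D$ and $n\ge n_0$, with $n_0$ independent of $f$.*

*(ii) For fixed $f$ and large $n$, the hypothesis is rejected whenever $h\ge n^{-1/(2m+2r+1)}$ and*
$$\sigma f^{(m)}(x)-F(x,u)>2\delta_{t,h}\quad\text{for all }x\in[t,t+h],\ u\in\mathbb U\text{ with }|u-Jf(x)|\le2\eta_h.$$

Part (i) also holds for any constant sequence $K_n$. It shows that the probability of any false rejection exceeds the error probability $\mathbb P_f(\mathcal A_n^c)$ of the linear procedure by $o(1)$ only.

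The allowance $\eta_h$ is of lower order. We have $e_h=n^{-1/2}h^{-m-r-1/2}\cdot h\log^{2m+2r}n$. Treating $h$ below and above $(\log n)^{-2m-2r-1}$ separately gives, for large $n$ and all $h$,
$$\eta_h\le\frac2{\log n}\max\big(h,\ n^{-1/2}h^{-m-r-1/2}\big).\tag{6}$$

**Example 4.** Since Theorem 2 is simultaneous in $F$, the constraint may be chosen after seeing the data. Take $m=1$ and a data-dependent number $a$ with $|a|\le K_n$. Suppose that $f'\ge af$ is rejected on one interval and $f'\le af$ on a disjoint interval further to the right. We may then conclude that $f$ is not log-concave.

## 4. Confidence statements

### 4.1. Rectangles for nonlinear operators

Consider an operator
$$Qf(x)=\frac{f^{(m)}(x)-F_0(x,Jf(x))}{F_1(x,Jf(x))},$$
where $F_0$ and $F_1>0$ are locally Lipschitz. Assume that $|F_0|+F_1\le\Psi$ for an envelope that is admissible for both signs. Curvature is the case $m=2$, $F_0=0$, $F_1=(1+u_1^2)^{3/2}$.

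The hypotheses $Qf\le c$ and $Qf\ge c$ have the form (2). Let $b_-$ be the supremum of those $c\in[-K_n,K_n]$ for which the first is rejected on $I_{t,h}$. Let $b_+$ be the infimum of those for which the second is rejected. Here $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. Write $\bar F_i=\int\phi_{t,h}(x)F_i(x,Jf(x))\,dx$.

**Corollary 1.** *Under the assumptions of Theorem 2, on $\mathcal A_n\cap\mathcal E_n$ and for $n\geq n_0$, the graph of $Qf$ meets $I_{t,h}\times[b_-,b_+]$ for every $(t,h)\in B_n$. For fixed $f$ there is a constant $C$ such that, on the same event and for large $n$,*
$$b_+-b_-\le2\delta_{t,h}/\bar F_1+C\eta_h$$
*whenever $h\ge n^{-1/(2m+2r+1)}$ and $\delta_{t,h}\le1$.*

*Proof.* Theorem 2(i) gives $\max Qf\ge b_-$ and $\min Qf\le b_+$ on $I_{t,h}$. By (5), the hypotheses $Qf\le c$ and $Qf\ge c'$ cannot both be rejected when $c'\le c$. Hence $b_-\le b_+$, and the first claim follows by continuity.

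For the second claim, let $c_\pm=(\hat f_m(t,h)\pm\delta_{t,h}-\bar F_0)/\bar F_1$. These numbers are bounded, and $\eta_h\le2/\log n$. The proof of Theorem 2(ii) shows that (4) holds and that $\hat U(x)$ is nonempty and lies within $2\eta_h$ of $Jf(x)$. For bounded $c$ and $F=\sigma(F_0+cF_1)$, the right side of (5) is therefore $\sigma(\bar F_0+c\bar F_1)+O(\eta_h)$. Thus $b_-\ge c_--O(\eta_h)$ and $b_+\le c_++O(\eta_h)$. ∎

An oracle that was given $\bar F_0$ and $\bar F_1$ would obtain from $\mathcal A_n$ the rectangle $[t,t+h]\times[c_-,c_+]$. For critical values of order at least $n^{-1/2}h^{-m-r-1/2}$, (6) shows that our rectangle exceeds it by a fraction $O(1/\log n)$ of its diagonal.

### 4.2. Detection rates

Let the critical values be at most of the order (3). By Theorem 2(ii), a strict violation of (2) at a point is detected on every interval of $B_n$ that contains the point, is sufficiently short, and has length at least a large multiple of $(\log n/n)^{1/(2m+2r+1)}$.

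If $F$ is locally Lipschitz and $0\le\beta\le1$, a violation of size $h^\beta$ throughout $[t,t+h]$ is detected once $h$ exceeds a large multiple of
$$(\log n/n)^{1/(2\beta+2m+2r+1)}.$$
These are the rates obtained in [16] for linear constraints of order $m$.

## 5. Sharpness of the criterion and of the rates

**Assumption 2.** If $m\ge3$ is odd, then $L_M(\rho)$ has a limit in $[0,\infty]$ as $\rho\to\infty$, for every $M$.

This is no restriction for even $m$. It holds, for instance, for finite sums of products of powers.

**Theorem 3.** *Suppose that $(\sigma,\Psi)$ is not admissible and that Assumption 2 holds. Then there is $y_*<\infty$ with the following property. Let $I$ be a compact interval and let $f\in\mathcal D$ satisfy $\min_If>y_*$. Then $f$ is a weak limit of densities in $\mathcal D$ that satisfy $H(\sigma,\Psi,I)$. Consequently, for every error density and every $n$, each test of $H(\sigma,\Psi,I)$ of level $\alpha$ has power at most $\alpha$ against $f$.*

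*One may take $y_*=0$ in each of these cases:*

- *$m$ is even and $\sigma=-1$;*
- *$m$ is even, $\sigma=1$ and $\liminf R_0(\rho)=0$;*
- *$m$ is odd and $\lim L_0(\rho)=0$.*

The density $f$ may violate the constraint by any amount and on all of $I$. In Example 1 the theorem gives $y_*=0$ for every inadmissible exponent, except for the borderline value $p=m/k$ in the second row.

For admissible constraints, the exponent $m+r$ cannot be improved. This follows from the two-point argument of Fan [8].

**Proposition 1.** *Suppose that $|D^i\mathcal F(f_\epsilon)(s)|\le C\langle s\rangle^{-r}$ for $i=0,1,2$. Let $f\in\mathcal D$ satisfy $f(0)>0$ and $(f*f_\epsilon)(y)\ge c\langle y\rangle^{-4}$ for some $c>0$. If $nh_n^{2m+2r+1}\to0$, then level-$\alpha$ tests of $H(\sigma,F,[0,h_n])$ have power at most $\alpha+o(1)$ against $f$.*

*Proof.* Choose $W\in C_c^\infty$ with $W^{(m)}=1$ on $[0,1]$ and with vanishing moments of all orders $0\le i\le r+2$. Fix $\Delta>\sigma f^{(m)}(0)-F(0,Jf(0))$ and put $f_n=f-\sigma\Delta h_n^mW(\cdot/h_n)$. Since $Jf_n\to Jf$ uniformly, $f_n$ is eventually a density satisfying the hypothesis. By Plancherel's identity, the $\chi^2$-divergence of $f_n*f_\epsilon$ from $f*f_\epsilon$ is at most a constant times
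$$h_n^{2m+2}\sum_{i=0}^2\int|(D^i\mathcal F(W))(h_ns)|^2|s|^{-2r}\,ds=O(h_n^{2m+2r+1})=o(1/n).$$
The total variation distance between the laws of the two samples therefore tends to zero. ∎

## 6. Outlook and discussion

For a nonlinear constraint, the order determines the rate only if a growth condition holds. When the condition fails, lower-order terms can make the constraint invisible, however smooth the true density is. Prior information changes the answer. If $f\le M$ is known and $m\ge2$, Step 2 in the proof of Theorem 1 shows that $R_M\to\infty$ suffices for both signs and both parities.

The results have several limits.

- The criterion classifies growth classes. An individual $F$ below an inadmissible envelope may still be testable because of cancellations.
- Irregular envelopes of odd order are not fully classified, and we have not determined the least possible $y_*$ in borderline cases.
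- The validity of the test is asymptotic. The sample size $n_0$ comes from an argument by contradiction, and no finite-sample performance is claimed.

## Appendix A. Proofs of the main theorems

For a smooth function $V$ put
$$\omega_k[V](x)=\max_{1\le i\le k}|V^{(i)}(x)|^{1/i},\qquad\omega_0[V]=0.$$
A *gauge* is a continuous function $\Phi:[0,\infty)^2\to(0,\infty)$ that is nondecreasing in both arguments. For an order $N\ge2$ we consider the inequality
$$V^{(N)}\le\Phi\big(\omega_{N-2}[V],\,|V^{(N-1)}|\big)\tag{7}$$
and the function
$$\tau_\Phi(\rho)=\rho\int_0^{\rho^{N-1}}\frac{dw}{\Phi(\rho,w)}.$$
Two gauges come from $\Psi$:
$$\Phi_S(\rho,w)=\Psi(\rho,\dots,\rho^{m-1},w),\qquad\Phi_M(\rho,w)=\Psi(M,\rho,\dots,\rho^{m-2},w).$$
The first has $\tau=S$ at order $m+1$. The second has $\tau=R_M$ at order $m$.

### Proof of Theorem 1

*Step 1: condition (S).* A primitive of $\sigma f_j$ satisfies (7) with $N=m+1$ and $\Phi=\Phi_S$. Its oscillation is at most $K|I_j|\to0$. Lemma B.3 gives the result.

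From now on $m\ge2$ and (R) holds. We may assume $\sigma=1$, reflecting the line if $m$ is odd.

*Step 2: bounded functions.* Suppose that $f_j\le M$ on $I_j$. Then $f_j$ satisfies (7) with $N=m$ and $\Phi=\Phi_M$. By (12) below, $f_j/\Lambda$ satisfies (7) for a gauge with $\tau\to\infty$, for any $\Lambda\ge1$. Choose $\Lambda$ with $M/\Lambda\le a(m,1)$, where $a$ is the constant of Lemma B.3. That lemma gives the result. Hypothesis (i) is not used in this step.

It remains to show that $f_j(x_j)$ is bounded along every interior sequence, since Step 2 then applies on concentric subintervals. Suppose instead that $f_j(x_j)\to\infty$ along a subsequence. Let $a_j$ be the left endpoint of $I_j$, so that $x_j-a_j\ge c|I_j|$ for some $c>0$. Below, $j$ is large and $\mu_N$ is the constant of Lemma B.4.

*Step 3: condition (L).* Fix $M>\max(1,K/(c\mu_m))$. By (L), there is a constant $C$ such that
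$$f_j^{(m)}\le\mu_mM^{1-m}\omega_{m-1}[f_j]^m+C\qquad\text{wherever }f_j\le M.$$
Each component of $\{f_j<M\}\cap[a_j,x_j]$ has $f_j=M$ at its right endpoint. By Lemma B.4, the mean of $f_j$ over it is at least $\mu_mM$. The mean over $[a_j,x_j]$ is then at least $\mu_mM>K/c$, contrary to (i).

*Step 4: condition (R) with $m$ even.* Put $\mu=\mu_{m-1}$ and $w_j=f_j^{(m-1)}$, and fix $M>\max(1,4K/(c\mu))$. Apply Lemma B.1 with $\Phi_M$ and $\theta=2^{-m}$, choosing first $\Lambda$ and then $\rho_*$ large. This gives a constant $C$ such that, on any subinterval where $f_j\le M$,
$$\pm w_j\le\mu M^{2-m}\omega_{m-2}[f_j]^{m-1}+C.\tag{8}$$
The upper sign holds to the right of any point of the subinterval with $w_j\le0$. The lower sign holds to the left of any point with $w_j\ge0$.

Consider such a subinterval with $f_j=M$ at both ends. If $w_j$ has a zero in it, split it there. The upper sign in (8) holds on the right part and the lower sign on the left part. If $w_j$ has no zero, one of the two signs holds throughout. Since $m-1$ is odd, reflecting the line exchanges the signs. In all cases, Lemma B.4 shows that the mean of $f_j$ over the subinterval is at least $\mu M$.

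Let $b_j$ be the first point of $I_j$ with $f_j\ge M$. The preceding paragraph gives $(x_j-b_j)\mu M\le K|I_j|$. Hence $b_j-a_j\ge c|I_j|/2$, and $f_j\le M=f_j(b_j)$ on $[a_j,b_j]$. By Step 2, $Jf_j$ is bounded at the midpoint $y_j$ of this interval.

Let $z_j$ be the first point of $[y_j,b_j]$ with $w_j\le0$, and let $z_j=b_j$ if there is none. By Lemma B.2, $w_j$ is bounded on $[y_j,z_j]$. Thus (8) holds with the upper sign on all of $[y_j,b_j]$, with a larger $C$. By Lemma B.4, the mean of $f_j$ over $[y_j,b_j]$ is at least $\mu M>4K/c$. Since $b_j-y_j\ge c|I_j|/4$, this contradicts (i). ∎

### Proof of Theorem 2

Let $\mathcal E_n$ be the event that
$$|\hat f_k(z,\ell)-\bar f_k(z,\ell)|\le e_h$$
for all $k<m$, all $z\in[-1,3]$ and all scales $h$ occurring in $B_n$. Note that $n\ell\to\infty$ uniformly in $h$. By Lemma B.6, the bound with $e_h/2$ fails at a given $(k,z,h)$ with probability smaller than any power of $1/n$. Both functions of $z$ are Lipschitz with constant $O(n^{m+r+1})$. A union bound over a grid of mesh $n^{-m-r-2}$ gives $\mathbb P_f(\mathcal E_n)\to1$ uniformly in $f$.

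*(i)* Fix $K$. We claim that the following deterministic statement holds for all $n\ge n_0(K)$. Suppose that $h\le1$, that $\sigma f^{(m)}\le K\Psi(Jf)$ on $I_{t,h}$, and that $|\bar f_k(z,\ell)|\le K$ whenever $k<m$ and $[z,z+\ell]\subset I_{t,h}$. Then
$$\sigma f^{(k)}\le\log n\quad\text{on }[t-\ell,t+h+\ell],\qquad k=1,\dots,m.\tag{9}$$

If the claim is false, there are counterexamples $f_j$ at points $x_j$, with $n=n_j\to\infty$. The differential inequality then forces $|Jf_j(x_j)|\to\infty$. Let $I_j=[a_j,b_j]$ be the interval of length $h/\log n=\ell\log n$ centred at $x_j$. Its $\ell$-neighbourhood lies in $I_{t,h}$ once $\log n\ge4$. Since $f_j$ and $\phi$ are non-negative,
$$\int_{I_j}f_j\le\int_{a_j-\ell}^{b_j}\int\phi_{z,\ell}f_j\;dz\le2K|I_j|.$$
By the mean value theorem, each subinterval of length $\ell$ contains a point with $|f_j^{(k)}|\le K$. This contradicts Theorem 1 for the envelope $K\Psi$ and proves the claim. We now let $K_n$ grow so slowly that $n\ge n_0(\lceil K_n\rceil)$ for all large $n$.

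Suppose that $H(\sigma,F,I_{t,h})$ is true, that (4) holds, and that $\mathcal A_n\cap\mathcal E_n$ occurs. Then (9) holds. Fix $x\in[t,t+h]$ and $k<m$. The function $\sigma f^{(k)}$ has derivative at most $\log n$ on $[x-\ell,x+\ell]$, so
$$\sigma\bar f_k(x,\ell)-\ell\log n\le\sigma f^{(k)}(x)\le\sigma\bar f_k(x-\ell,\ell)+\ell\log n.$$
As $\eta_h=e_h+\ell\log n$, we obtain $Jf(x)\in\hat U(x)$. Therefore
$$\sigma\hat f_m(t,h)-\delta_{t,h}\le\int\phi_{t,h}\,\sigma f^{(m)}\le\int\phi_{t,h}(x)\max_{u\in\hat U(x)}F(x,u)\,dx,$$
and (5) fails.

*(ii)* Let $C_f$ bound $|f|,\dots,|f^{(m)}|$ on $[-1,3]$. For large $n$ we have $\log n\ge C_f$ and $K_n\ge C_f+2$, and (6) gives $e_h\le1$. Then (4) holds on $\mathcal E_n$. Both estimates that define the $k$-th side of $\hat U(x)$ are within $e_h+C_f\ell\le\eta_h$ of $f^{(k)}(x)$. So $\hat U(x)$ contains $Jf(x)$ and lies within $2\eta_h$ of it. On $\mathcal A_n$, the left side of (5) is at least $\int\phi_{t,h}\,\sigma f^{(m)}-2\delta_{t,h}$. By assumption this exceeds the right side. ∎

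### Proof of Theorem 3

Necessarily $m\ge2$. For odd $m$ we may again assume $\sigma=1$. The value of $y_*$ is specified in the three cases below. Let $I'$ be a compact interval that contains $I$ in its interior and satisfies $\min_{I'}f>y_*$. Divide $I'$ into cells $[x_i,x_{i+1}]$ of length $\ell$.

For every small $\ell$ we construct $\tilde f\ge0$ on $I'$, with Lipschitz $(m-1)$-th derivative, such that
$$\sigma\tilde f^{(m)}\le\tfrac12\Psi(J\tilde f)\ \text{ a.e.},\qquad\int_{x_i}^{x_{i+1}}(\tilde f-f)=O(\ell^2)\ \text{ uniformly in }i.\tag{10}$$

*Why (10) suffices.* The function $\Psi(J\tilde f)$ is continuous and positive. Hence a sufficiently fine mollification $f^\circ$ of $\tilde f$ satisfies $\sigma(f^\circ)^{(m)}\le\Psi(Jf^\circ)$ on $I$. Let $0\le\zeta\le1$ be a fixed smooth cutoff, equal to one on $I$ and supported in the interior of $I'$. For a suitable $c_\ell\to1$, the function
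$$f_\ell=\zeta f^\circ+c_\ell(1-\zeta)f$$
belongs to $\mathcal D$. It satisfies the hypothesis and converges weakly to $f$ as $\ell\to0$.

It follows that $f_\ell*f_\epsilon\to f*f_\epsilon$ in $L^1$. For bounded continuous $f_\epsilon$ this is Scheffé's lemma, and the general case follows by approximation in $L^1$. For fixed $n$, the rejection probability of any test under $f_\ell$ thus tends to that under $f$.

*The common construction.* Let $s_m=(-1)^{m+1}$, and let $c_0,C_0,\theta_0$ be as in Lemma B.5. We use a gauge $\Phi$ and parameters $A,D,\rho$, and put $d=D/\rho$. For each $\ell$, the parameter $\rho$ will be taken so large that $d<\ell^2$. Set
$$\psi(v)=\frac{d^m}{2A}\,\Phi(\rho,Ad^{1-m}v).$$
Lemma B.5 provides a profile $\tilde W$ as soon as
$$\int_0^1\frac{dv}{\psi(v)}=\frac2d\int_0^{Ad^{1-m}}\frac{dw}{\Phi(\rho,w)}\le\theta_0.\tag{11}$$

We let $\tilde f$ be a background $P$ plus one bump per cell, namely
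$$\sigma s_mA\,\tilde W(y),\qquad y=(x-x_i)/d\in[0,1].$$
The background will equal the constant $f(x_i)$ for $c_0\le y\le1-c_0$. On the rest of the bump it will satisfy $|\partial_y^mP|\le A/4$. At points of type (a) in Lemma B.5 we then have $\sigma\tilde f^{(m)}\le0$. At points of type (b),
$$\sigma\tilde f^{(m)}=\tfrac12\Phi(\rho,|\tilde f^{(m-1)}|),\qquad|\tilde f^{(k)}|\ge c_0Ad^{-k}\quad(1\le k\le m-2).$$

For even $m$, let $P$ equal $f(x_i)$ on the $i$-th cell, except that it passes from the previous value to $f(x_i)$ by a fixed smooth step on $0\le y\le c_0$. Then $\partial_y^mP=O(\ell)$, and $\tilde f^{(m)}=0$ outside the bumps. The bumps vanish to order $m$ at both ends, so $\tilde f$ has the required smoothness.

*Case 1: $m$ even and $\sigma=1$.* The bumps point downwards. Choose $M$ and a sequence $\rho\to\infty$ along which $R_M(\rho)$ is bounded. Take
$$\Phi=\Phi_M,\qquad A=\max(D,D^{m-2})/c_0,\qquad y_*=M+AC_0.$$
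Then $\tilde f\ge M$, and $|\tilde f^{(k)}|\ge\rho^k$ for $1\le k\le m-2$ at points of type (b). This gives the inequality in (10). Each bump has integral $O(d)=O(\ell^2)$.

Since $\Phi$ is nondecreasing in $w$, the left side of (11) is at most
$$2D^{-1}\max(1,AD^{1-m})\,R_M(\rho).$$
This is below $\theta_0$ for a large fixed $D$. If $\liminf R_0=0$, we can take $M=0$ and any $D>0$. Then $y_*$ is arbitrarily small, which proves the claim with $y_*=0$.

*Case 2: $m$ even and $\sigma=-1$.* The bumps point upwards. Take
$$\Phi=\Phi_S,\qquad A=\rho/c_0,\qquad D=\ell^2,\qquad y_*=0.$$
At points of type (b) we have $|\tilde f^{(k)}|\ge\rho^{k+1}$ for $0\le k\le m-2$, which gives the inequality in (10). Each bump has mass $O(Ad)=O(\ell^2)$. The left side of (11) is at most $2c_0^{-1}D^{-m}S(\rho)$. Since (S) fails, this is below $\theta_0$ for arbitrarily large $\rho$.

*Case 3: $m$ odd.* Both (S) and (L) fail. We use the parameters $\Phi,A,D,\rho$ of Case 2. A bump now starts with $(m-1)$-th derivative $\lambda_0Ad^{1-m}>0$, which the background has to reach beforehand.

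By Assumption 2, $\lim L_M<\infty$ for some $M$. Let $c>0$ and $y_*=M+c$, and define $\xi_0>0$ by
$$c\,(m-2)!\,\xi_0^{1-m}=\lambda_0Ad^{1-m}.$$
Thus $d/\xi_0$ is a constant multiple of $A^{1/(m-1)}$, and $\xi_0<d$ for large $\rho$. On $[x_i+d,x_{i+1}]$ let the background be
$$P_i(x)=f(x_i)-c+c\log(\ell/\xi),\qquad\xi=x_{i+1}+\xi_0-x\le\ell.$$
With $\bar c=\min(c,c^{1/(m-1)})$, we have $P_i\ge M$ and
$$P_i^{(k)}=c\,(k-1)!\,\xi^{-k}\ge(\bar c/\xi)^k\qquad(1\le k\le m-1).$$
So $P_i^{(m)}\le\frac12\Psi(JP_i)$ holds provided that
$$2c\,(m-1)!\,L_M(\bar c/\xi)\le\bar c^{\,m}.$$
This is true for a large fixed $c$ and all small $\ell$. If $\lim L_0=0$, it is true for $M=0$, any $c>0$ and all small $\ell$, which gives $y_*=0$.

On the bump, define the background by convex combinations with fixed smooth steps. On $0\le y\le c_0$, pass from the Taylor polynomial of $P_{i-1}$ at $x_i$ of degree $m-2$ to the constant $f(x_i)$; in the first cell use the constant. On $1-c_0\le y\le1$, pass from this constant to $P_i$. By the choice of $\xi_0$, the derivatives of $\tilde f$ up to order $m-1$ are continuous at $x_i$.

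Now keep $\ell$ fixed and let $\rho\to\infty$ along the chosen sequence. As a polynomial in $y$, the Taylor polynomial has non-negative coefficients of size
$$O\big(\log\rho+A^{(m-2)/(m-1)}\big)=o(A).$$
On the bump, $P_i$ is non-negative for $y\ge1-c_0$ and is bounded in $C^m$ as a function of $y$. Hence $P\ge0$ there, and both $P$ and $\partial_y^mP$ are $o(A)$. The integral of $\tilde f$ over the bump is therefore $O(\ell^2)$. The integral over the rest of the cell tends to $\ell f(x_i)$, because $\int_0^\ell\log(\ell/\xi)\,d\xi=\ell$. Thus (10) holds for large $\rho$. ∎

## Appendix B. Technical results

The first lemma lowers the order of a one-sided inequality by one.

**Lemma B.1.** *Let $N\ge2$, $0<\theta\le2^{-N}$, $\Lambda\ge1$ and $\rho_*>0$. Suppose that $\tau_\Phi(\rho)>2\theta\Lambda^{N-1}$ for all $\rho\ge\rho_*$. Let $V\in C^N(I)$ satisfy (7), with $|I|\le\theta/\rho_*$ and $\operatorname{osc}V\le\Lambda(\theta/(2N))^N$. If $V^{(N-1)}(z)\le0$, then for all $x\ge z$ in $I$,*
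$$V^{(N-1)}(x)\le4^{N-1}\max\big(\Lambda^{-1/N}\omega_{N-2}[V](x)^{N-1},\ \Lambda\rho_*^{N-1}\big).$$
*If $V^{(N-1)}(z)\ge0$, the same bound holds for $-V^{(N-1)}(x)$ and $x\le z$.*

*Proof.* The second claim follows from the first by the reflection $V\mapsto(-1)^NV(-\cdot)$, which preserves (7).

The function $V/\Lambda$ satisfies (7) with the gauge $\Phi^\Lambda(\rho,w)=\Phi(\Lambda\rho,\Lambda w)/\Lambda$. Monotonicity in $w$ gives
$$\tau_{\Phi^\Lambda}(\rho)\ge\Lambda^{1-N}\tau_\Phi(\Lambda\rho).\tag{12}$$
Moreover, $\Lambda\,\omega_{N-2}[V/\Lambda]^{N-1}\le\Lambda^{-1/N}\omega_{N-2}[V]^{N-1}$. It is therefore enough to treat $\Lambda=1$.

Write $w=V^{(N-1)}$. We may assume that $w(x)>0$ and, after moving $z$, that $w(z)=0$ and $w>0$ on $(z,x]$. Put
$$\lambda=\max(\omega_{N-2}[V](z),\rho_*),\qquad I'=[z,\min(x,z+\theta/\lambda)].$$

We first show that $\omega_{N-1}[V]\le2\lambda$ on $I'$. Otherwise the value $2\lambda$ is first reached at some $y<z+\theta/\lambda$. If $w(y)=(2\lambda)^{N-1}$, then
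$$y-z\ge\int_z^y\frac{w'}{\Phi(2\lambda,w)}=\frac{\tau_\Phi(2\lambda)}{2\lambda}>\frac\theta\lambda.$$
If $|V^{(k)}(y)|=(2\lambda)^k$ for some $1\le k\le N-2$, then
$$y-z\ge\frac{(2\lambda)^k-\lambda^k}{(2\lambda)^{k+1}}\ge\frac1{4\lambda}\ge\frac\theta\lambda.$$
Both are impossible.

If $\lambda=\rho_*$, then $x\in I'$ and the claim follows. Otherwise $|V^{(k)}(z)|=\lambda^k$ for some $1\le k\le N-2$, and on $I'$
$$|V^{(k)}|\ge(1-2^{k+1}\theta)\lambda^k\ge\lambda^k/2.$$
Suppose that $|I'|=\theta/\lambda$. The $k$-th difference of $V$ with step $\theta/(k\lambda)$ then has modulus at least $(\theta/k)^k/2$ and at most $2^{k-1}\operatorname{osc}V$. This gives $\operatorname{osc}V\ge(\theta/(2k))^k$, contrary to the assumption. Hence $x\in I'$. So $\omega_{N-2}[V](x)\ge\lambda/2$ and $w(x)\le(2\lambda)^{N-1}$, which proves the claim. ∎

**Lemma B.2.** *Let $V_j$ satisfy (7) on $[y_j,x_j]$ for a fixed gauge, with $x_j-y_j\to0$. Suppose that $\omega_{N-1}[V_j](y_j)$ is bounded and that $-V_j^{(N-1)}\le C(1+\omega_{N-2}[V_j]^{N-1})$. Then $\omega_{N-1}[V_j]$ is bounded on $[y_j,x_j]$, uniformly in $j$.*

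*Proof.* Let $K$ bound $|V_j^{(k)}(y_j)|$ for $1\le k<N$. Consider the longest interval starting at $y_j$ on which $|V_j^{(k)}|\le K+1$ for $1\le k\le N-2$. On it, $w_j=V_j^{(N-1)}$ is bounded below. By (7), $w_j'$ is bounded above wherever $K\le w_j\le K+1$, so $w_j\le K+1$ for large $j$. The derivatives of orders $1,\dots,N-2$ therefore change by $o(1)$ on this interval. For large $j$ it must be all of $[y_j,x_j]$. ∎

**Lemma B.3.** *For $N\ge2$ and $\theta>0$ there is $a(N,\theta)>0$ with the following property. Let $\liminf_{\rho\to\infty}\tau_\Phi(\rho)>2\theta$. Let $V_j$ satisfy (7) on $I_j$, with $|I_j|\to0$ and $\operatorname{osc}V_j\le a(N,\theta)$. Suppose that, for some $K$, the sets $\{|V_j^{(k)}|\le K\}$ are asymptotically dense for $1\le k<N$. Then $\omega_{N-1}[V_j](x_j)$ is bounded along every interior sequence.*

*Proof.* We may assume $\theta\le2^{-N}$, and we use induction on $N$. Put
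$$a(N,\theta)=\min\big\{(\theta/(2N))^N,\ a(N-1,4^{-N})\big\},$$
where the second entry is omitted for $N=2$.

After the reflection used in Lemma B.1, we have $V_j^{(N-1)}(x_j)\ge0$. By that lemma, for a suitable $\rho_*$ and large $j$,
$$-V_j^{(N-1)}\le\big(4\max(\omega_{N-2}[V_j],\rho_*)\big)^{N-1}\quad\text{on }I_j'=I_j\cap(-\infty,x_j].\tag{13}$$
Choose $y_j$ within $o(|I_j|)$ of the midpoint of $I_j'$ with $|V_j^{(N-1)}(y_j)|\le K$.

For $N\ge3$, (13) says that $-V_j$ satisfies (7) of order $N-1$ on $I_j'$, with the gauge
$$\big(4\max(\rho,w^{1/(N-2)},\rho_*)\big)^{N-1}.$$
This gauge has $\tau=4^{1-N}$ for $\rho\ge\rho_*$. By induction, $\omega_{N-2}[V_j](y_j)$ is bounded. For $N=2$ that bound is trivial. Lemma B.2 on $[y_j,x_j]$ completes the proof. ∎

The next lemma shows that a non-negative solution cannot reach a high level without spending mass.

**Lemma B.4.** *For every $N\ge1$ there is $\mu_N\in(0,1]$ with the following property. Let $M\ge1$ and $C\geq0$, and let $f\in C^N[a,b]$ satisfy $0\le f\le M=f(b)$ and*
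$$f^{(N)}\le\mu_NM^{1-N}\omega_{N-1}[f]^N+C,\qquad C(b-a)^N\le\mu_N.$$
*Then the mean of $f$ over $[a,b]$ is at least $\mu_NM$.*

*Proof.* The function $V(y)=f(a+(b-a)y)/M$ satisfies $V^{(N)}\le\mu_N(1+\omega_{N-1}[V]^N)$ on $[0,1]$, and $V(1)=1$. Arguing by contradiction, it is enough to prove the following statement. If $V_j\in C^N[0,1]$ are uniformly bounded, $\int|V_j|\to0$, and
$$V_j^{(N)}\le\gamma_j(1+\omega_{N-1}[V_j]^N)\quad\text{with }0<\gamma_j\to0,$$
then $\limsup V_j(1)\le0$.

For $N=1$ we have $V_j(1)\le\int V_j+\gamma_j$. Let $N\ge2$, and take a smooth probability density $\chi$ supported in $(0,1/2)$. Integration by parts gives $c_j=\int\chi V_j^{(N-1)}\to0$. Subtracting $c_jy^{N-1}/(N-1)!$ from $V_j$ preserves the hypotheses, with $\gamma_j$ multiplied by a constant. We may thus assume that $V_j^{(N-1)}$ has a zero in $(0,1/2)$.

Fix a large $\Lambda$. Apply Lemma B.1 with $\theta=2^{-N}$, $\rho_*=\Lambda^{-2}$ and the gauge $\gamma_j(1+\max(\rho,w^{1/(N-1)})^N)$. This gauge has $\tau(\rho)=\rho^N/(\gamma_j(1+\rho^N))$, so the lemma applies for large $j$. It yields
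$$V_j^{(N-1)}\le4^{N-1}\Lambda^{-1/N}\big(1+\omega_{N-2}[V_j]^{N-1}\big)\quad\text{on }[1/2,1].$$
Since $\Lambda$ is arbitrary, the functions $V_j((1+\cdot)/2)$ satisfy the hypotheses at order $N-1$. Induction completes the proof. ∎

**Lemma B.5.** *Let $m\ge2$ and $s_m=(-1)^{m+1}$. There are positive constants $c_0<1/2$, $C_0$, $\theta_0$ and, for odd $m$, $\lambda_0$, depending only on $m$, with the following property. Let $\psi:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $\int_0^1dv/\psi(v)\le\theta_0$. Then there is $\tilde W:[0,1]\to[0,C_0]$, with Lipschitz $(m-1)$-th derivative, such that almost every point $y$ is of one of two types:*

*(a) $s_m\tilde W^{(m)}(y)\le-1/4$;*

*(b) $c_0<y<1-c_0$, $\ s_m\tilde W^{(m)}(y)=\psi(|\tilde W^{(m-1)}(y)|)$, and $|\tilde W^{(k)}(y)|\ge c_0$ for $0\le k\le m-2$.*

*Near $1$, $\tilde W$ equals $(1-y)^m/m!$. Near $0$ it equals $y^m/m!$ for even $m$, and $\lambda_0y^{m-1}/(m-1)!-y^m/m!$ for odd $m$.*

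*Proof.* Let $\nu=\lfloor m/2\rfloor$. We use the Gauss rule on $[0,1]$ for even $m$ and the Gauss–Radau rule for odd $m$ (see [3]). The rule has nodes $0<y_1<\dots<y_\nu<1$, together with $y_0=0$ for odd $m$. Its weights $\lambda_i$ are positive, and it is exact for polynomials of degree at most $m-1$. Its Peano kernel is
$$W(y)=(-1)^m\Big[\frac{y^m}{m!}-\sum_i\lambda_i\frac{(y-y_i)_+^{m-1}}{(m-1)!}\Big].$$
This function has the stated form near $0$ and, by exactness, near $1$. Away from the nodes $s_mW^{(m)}=-1$, and $s_mW^{(m-1)}$ jumps upwards at each interior node.

We check that $W>0$ on $(0,1)$. The derivatives of orders $0,\dots,m-2$ vanish at both endpoints. If $W$ had an interior zero, Rolle's theorem would give $m+1$ zeros of $W^{(m-2)}$ in $[0,1]$, and so $m$ sign changes of $W^{(m-1)}$. But $W^{(m-1)}$ consists of $\nu+1$ linear pieces. It has no sign change within the last piece, nor within the first if $m$ is even. So it has at most $m-1$ sign changes.

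Add to $W$ a small smooth function supported near the interior nodes, so that $W^{(k)}(y_i)\ne0$ for all $k\le m-2$ and $i\ge1$. We keep $W>0$ on $(0,1)$ and $s_mW^{(m)}\le-1/2$ away from the nodes. For small $c_0$, there are smooth cutoffs $\zeta_i$, equal to one near $y_i$, whose supports are disjoint, lie in $(c_0,1-c_0)$, and satisfy $|W^{(k)}|\ge2c_0$ for all $k\le m-2$.

It remains to replace the jumps by continuous ascents. Put $w=s_mW^{(m-1)}$ and let $C_1\ge1$ bound $|w|$. At the node $y_i$ solve
$$\tilde w'=\psi(|\tilde w|),\qquad\tilde w(y_i)=w(y_i-).$$
For small $\theta_0$, the solution first meets $w$ again after a time
$$\vartheta_i\le2\int_0^{C_1}\frac{dv}{\psi(v)}\le2C_1\theta_0.$$
Let $E_i$ be the $(m-1)$-fold primitive of $s_m(\tilde w-w)\mathbb 1_{[y_i,y_i+\vartheta_i]}$ that vanishes to the left of $y_i$. Its derivatives of orders up to $m-2$ are $O(\theta_0)$. To the right of $y_i+\vartheta_i$ it is a polynomial of degree at most $m-2$.

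For small $\theta_0$, the function $\tilde W=W+\sum_{i\ge1}\zeta_iE_i$ is non-negative and bounded by a constant $C_0$, and its $(m-1)$-th derivative is Lipschitz. It is of type (b) on the intervals $(y_i,y_i+\vartheta_i)$ and of type (a) almost everywhere else. ∎

**Lemma B.6.** *Under Assumption 1 there is $c>0$ such that, for all $f\in\mathcal D$, $k\le m$, $h\le1$, $t\in\mathbb R$ and $x>0$,*
$$\mathbb P_f\big(|\hat f_k(t,h)-\bar f_k(t,h)|>xn^{-1/2}h^{-k-r-1/2}\big)\le2\exp\big(-c\min(x^2,x\sqrt{nh})\big).$$
*For $k<m$, the function $v_{k,h}$ is Lipschitz with constant $O(h^{-m-r-1})$.*

*Proof.* The defining integral and Plancherel's identity give
$$\|v_{k,h}\|_\infty=O(h^{-k-r-1}),\qquad\|v_{k,h}\|_2^2=O(h^{-2k-2r-1}).$$
The density of $Y_1$ is bounded by $\|f_\epsilon\|_\infty$, so the first claim is Bernstein's inequality. The second follows from $v_{k,h}'=-v_{k+1,h}$. ∎

## References

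[1] Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

[2] Baraud, Y., Huet, S. and Laurent, B. (2005). Testing convex hypotheses on the mean of a Gaussian vector. Application to testing qualitative hypotheses on a regression function. *Ann. Statist.* 33, 214–257.

[3] Davis, P. J. and Rabinowitz, P. (1984). *Methods of Numerical Integration*, 2nd ed. Academic Press.

[4] Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16, 1390–1420.

[5] Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 124–152.

[6] Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Ann. Statist.* 36, 1758–1785.

[7] Eckle, K., Bissantz, N. and Dette, H. (2017). Multiscale inference for multivariate deconvolution. *Electron. J. Stat.* 11, 4179–4219.

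[8] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1257–1272.

[9] Gromov, M. (1986). *Partial Differential Relations*. Springer.

[10] Kiguradze, I. T. (1967). A priori estimates for the derivatives of bounded functions satisfying second-order differential inequalities. *Differ. Uravn.* 3, 1043–1052.

[11] Kiguradze, I. T. (1985). A priori estimates of solutions of higher order nonlinear differential inequalities. *Differ. Uravn.* 21, 198–213.

[12] Köhne, J. and Mies, F. (2025). At the edge of Donsker's theorem: Asymptotics of multiscale scan statistics. arXiv:2506.05112.

[13] Komarova, T. and Hidalgo, J. (2019). Testing nonparametric shape restrictions. arXiv:1909.01675.

[14] Nagumo, M. (1937). Über die Differentialgleichung $y''=f(x,y,y')$. *Proc. Phys.-Math. Soc. Japan* 19, 861–866.

[15] Proksch, K., Werner, F. and Munk, A. (2018). Multiscale scanning in inverse problems. *Ann. Statist.* 46, 3569–3602.

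[16] Schmidt-Hieber, J., Munk, A. and Dümbgen, L. (2013). Multiscale methods for shape constraints in deconvolution: Confidence statements for qualitative features. *Ann. Statist.* 41, 1299–1328. arXiv:1107.1404.
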